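# The Computational Power of VASS Broadcast Networks on Labelled Well-Quasi-Ordered Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coverability in static broadcast networks whose processes are finite automata or vector addition systems with states (VASS), and whose receptions never block. The topologies range over a fixed hereditary class of graphs that is labelled well-quasi-ordered by induced subgraphs. We prove that a decision problem reduces in polynomial time to coverability over some such class if and only if it is decidable within a time bound that is provably total in $\Pi^1_1\text{-}\mathsf{CA}_0$. This holds for both kinds of processes. We also determine the complexity for each individual class that is closed under substitution and contains both two-vertex graphs: for VASS processes, coverability is complete for the time bounds given by the longest controlled bad sequences of the class. On one explicit class, coverability for finite-state processes is hard for time $\mathrm{TREE}(n)$.

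## 1 Introduction

Well-structured transition systems [1, 16] give a uniform way of deciding safety properties of infinite-state systems. Their algorithms terminate because a well-quasi-order has no infinite bad sequence. Bounding the length of *controlled* bad sequences turns this argument into a complexity bound [15, 24]. Lower bounds are usually obtained separately, by encoding ordinals in the configurations and computing a Hardy function forwards and backwards [19, 25].

In a broadcast network, identical processes occupy the vertices of a graph, and each message reaches all neighbours of its sender. Coverability asks whether some process can reach a given state on some graph. Delzanno, Sangnier and Zavattaro proved this undecidable for finite-state processes. They recovered decidability on path-bounded graphs, on cliques, and on graphs of bounded diameter and degree [10, 11]. Balasubramanian [3] extended these three cases to well-structured processes, with VASS as the main example. The essential hypothesis of his method is that the topologies remain well-quasi-ordered by induced subgraphs when their vertices carry labels from a well-quasi-order. Such classes of graphs were studied in [2, 8]. Recently Duron, Mählmann and Toruńczyk proved that they have bounded clique-width [14], and Dumas and Lopez analysed those of bounded clique-width using gap embeddings of trees [13].

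The cost of the method is less well understood. Finite-state broadcast protocols on cliques are Ackermann-complete [24]. On path-bounded graphs the problem is $\mathbf F_{\varepsilon_0}$-complete when the bound is part of the input [4]; see [23] for these classes. Recent results on nested counters and on trees of bounded depth also lie at or below $\mathbf F_{\varepsilon_0}$ [5, 9].

In this paper we determine the range of complexities over *all* hereditary labelled well-quasi-ordered classes, for finite-state and VASS processes with non-blocking receptions. The problems that reduce to coverability over such a class are exactly those decidable within a time bound provably total in $\Pi^1_1\text{-}\mathsf{CA}_0$ (Theorem 24). Thus a single fixed class can be far harder than $\mathbf F_{\varepsilon_0}$, no class is hardest, and there is an exact common ceiling.

Along the way we treat individual classes. If such a class is closed under substitution and contains both two-vertex graphs, then the upper bound given by controlled bad sequences is optimal for VASS processes, up to a polynomial change of its argument (Theorem 19).

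Our reduction encodes no ordinals. The network guesses a bad sequence and uses it to certify that its own memory has suffered no loss. For the ceiling we pass from graphs to trees with gap embeddings, as Dumas and Lopez do. We give a separate short proof, which controls the size of the trees and bounds the number of priorities linearly in the rank-width. It combines linked decompositions [18, 20] with a bounded-witness argument taken from [14].

## 2 Broadcast networks and well-structured topologies

This section fixes the classes of graphs, the networks and the complexity classes that we use.

### 2.1 Well-structured classes of graphs

A sequence $x_1,x_2,\dots$ in a quasi-order is *bad* if there are no $i<j$ with $x_i\le x_j$. A *well-quasi-order* (wqo) has no infinite bad sequence.

Graphs are finite, simple and nonempty. An *$X$-graph* has its vertices labelled in a quasi-order $X$. We write $x\sqsubseteq y$ if some injection from the vertices of $x$ to those of $y$ preserves edges and non-edges and does not decrease labels. We order $\mathbb N^d$ componentwise, and we represent finitely many incomparable labels by unit vectors.

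**Definition 1.** A nonempty class $\mathcal C$ of graphs is *well-structured* if it is hereditary (closed under induced subgraphs) and its $X$-graphs are well-quasi-ordered by $\sqsubseteq$ for every wqo $X$.

The second condition is usually called labelled well-quasi-ordering. It passes to the hereditary closure, since an extra label can mark deleted vertices.

A well-structured class excludes some path, because paths with marked ends form an antichain. It also has finitely many minimal forbidden induced subgraphs [8]. Indeed, deleting a vertex from each of them and marking its neighbours gives an antichain. Hence membership is decidable in polynomial time.

For a set $Z$ of vertices, let $\rho(Z)$ be the rank over $\mathbb F_2$ of the adjacency matrix between $Z$ and its complement. A *decomposition* of a graph is a rooted binary tree whose leaves are the vertices. We write $V_t$ for the set of leaves below a node $t$. The width of the decomposition is $\max_t\rho(V_t)$, and the least possible width is the *rank-width* [21].

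To *substitute* a graph $H$ for a vertex $v$ is to replace $v$ by a copy of $H$ and join every vertex of the copy to the former neighbours of $v$.

**Theorem 2.** Let $\mathcal C$ be well-structured.

1. $\mathcal C$ has bounded rank-width [14, Theorem 5.3].
2. The closure of $\mathcal C$ under substitution is well-structured [2].

**Definition 3.** A *substitution class* is a well-structured class that is closed under substitution and contains both graphs on two vertices.

The smallest substitution class is that of the cographs. By Theorem 2, every well-structured class is contained in a substitution class.

### 2.2 Broadcast networks

**Definition 4.** A *process* consists of a finite set $Q$ of control states, a set of initial states, a dimension $d$, and finitely many transitions $(p,!!a,\delta,q)$ and $(p,??a,\delta,q)$ with $\delta\in\mathbb Z^d$. A transition leads from $(p,u)\in Q\times\mathbb N^d$ to $(q,u+\delta)$, provided that $u+\delta\ge0$. We require that for all $p$ and $a$ there is a transition $(p,??a,\delta,q)$ with $\delta\ge0$. The process is *finite-state* if $d=0$.

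We put $(p,u)\le(q,v)$ if $p=q$ and $u\le v$. A network configuration is a $(Q\times\mathbb N^d)$-graph. It is initial if all control states are initial and all counters are zero. In one step, a node takes a transition labelled $!!a$, each of its neighbours takes one labelled $??a$, and nothing else changes.

The requirement in Definition 4 says that receptions never block. It is not stated in [3], but the compatibility argument there needs it: otherwise an additional neighbour could disable a broadcast. Under this requirement, a class and its hereditary closure have the same coverability problem.

The problem $\mathrm{Cover}(\mathcal C)$ takes as input a process and a pair $s\in Q\times\mathbb N^d$, with numbers in unary. It asks whether, from an initial configuration on some graph of $\mathcal C$, some node can reach a label $\ge s$. Its restriction to finite-state processes is $\mathrm{Cover}_{\rm fin}(\mathcal C)$. All reductions are polynomial-time many-one reductions.

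### 2.3 Length functions

The norm $\|x\|$ of an $\mathbb N^d$-graph is the maximum of its number of vertices and the entries of its labels.

**Definition 5.** For a well-structured class $\mathcal C$, let $L_{\mathcal C}(n)$ be the greatest length of a bad sequence $x_1,x_2,\dots$ of $\mathbb N^n$-graphs from $\mathcal C$ with $\|x_i\|\le ni$. Let
$$\mathbf L_{\mathcal C}=\bigcup_{p\text{ polynomial}}\mathrm{DTIME}\bigl(L_{\mathcal C}(p(n))\bigr).$$

The function $L_{\mathcal C}$ is finite by König's lemma. It is nondecreasing, and $L_{\mathcal C}(n)\ge n$.

**Lemma 6.** Let $c\ge2$, and let $x_1,\dots,x_m$ be a bad sequence of $\mathbb N^d$-graphs from $\mathcal C$ with $\|x_i\|\le c^{2^{i-1}}$. Then $L_{\mathcal C}(\max(c,d+2))\ge2^{2^m}$. In particular, $L_{\mathcal C}(n+2)\ge2^{2^{L_{\mathcal C}(n)}}$ for $n\ge2$.

*Proof.* Put $c_i=c^{2^{i-1}}$. Replace $x_i$ by a block of $c_i^2$ copies. In each copy append the same pair $(a,b)$ to all labels, where $(a,b)$ runs through $\{0,\dots,c_i-1\}^2$ in decreasing lexicographic order. The new sequence is bad. The norms in block $i$ are at most $c_i$, and for $i>1$ this block is preceded by at least $c_{i-1}^2=c_i$ terms. The last block has $c_m^2\ge2^{2^m}$ terms. The second claim follows from $ni\le n^{2^{i-1}}$. ∎

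We also need rooted trees whose nodes have *priorities* in $\{0,\dots,k\}$. A *gap embedding* is an injection $h$ between two such trees that preserves least common ancestors and priorities, and satisfies the following condition. If $v$ is a child of $u$, then every node strictly between $h(u)$ and $h(v)$ has priority at least that of $v$.

**Theorem 7** (Friedman's gap theorem). Fix $k$.

1. The theory $\Pi^1_1\text{-}\mathsf{CA}_0$ proves that finite rooted trees with priorities at most $k$ are well-quasi-ordered by gap embeddings [26].
2. Ordered trees with priorities at most $k$ and additional labels from a wqo are well-quasi-ordered by the gap embeddings that respect the left-to-right order and do not decrease labels [12].

Here $\Pi^1_1\text{-}\mathsf{CA}_0$ is second-order arithmetic with set induction and $\Pi^1_1$ comprehension. We call a function *provably total* if it is computed by a machine that this theory proves to halt on every input.

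Let $\mathrm{GAP}_k(n)$ be the greatest length of a bad sequence of trees as in part 1 whose $i$-th term has at most $(ni)^3$ nodes. König's lemma is available in the theory, so $\mathrm{GAP}_k$ is provably total for each fixed $k$.

## 3 Coverability problem for arbitrary well-structured topologies

We first bound the complexity of coverability in terms of $L_{\mathcal C}$, and then bound $L_{\mathcal C}$ itself. Throughout this section $\mathcal C$ is well-structured.

### 3.1 Short runs

The first step is the usual analysis of backward search [24].

**Lemma 8.** $\mathrm{Cover}(\mathcal C)\in\mathbf L_{\mathcal C}$.

*Proof.* Let $n$ be the size of a positive instance, and let $\theta_0\to\dots\to\theta_m$ be a shortest covering run. We define configurations $\eta_i\sqsubseteq\theta_i$ backwards. Let $\eta_m$ be the covering node, labelled $s$.

The nodes of $\eta_i$ are those of $\eta_{i+1}$ together with the sender of the step $\theta_i\to\theta_{i+1}$. Their control states are as in $\theta_i$. Suppose a node adds $\delta$ in this step (possibly $\delta=0$) and has vector $u$ in $\eta_{i+1}$, where $u=0$ for a newly added sender. Its vector in $\eta_i$ is $\max(0,u-\delta)$.

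Every configuration above $\eta_i$ has a successor above $\eta_{i+1}$. The nodes in the image of $\eta_i$ repeat their transitions, and the other neighbours of the sender take any enabled reception.

The sequence $\eta_m,\dots,\eta_0$ is therefore bad, since an increasing pair would shorten the run. Its $j$-th term has norm at most $nj$. Writing control states as unit vectors, we get $m+1\le L_{\mathcal C}(n)$. So $\eta_0$ is an initial configuration with at most $L_{\mathcal C}(n)$ nodes from which $s$ is covered within $L_{\mathcal C}(n)$ steps.

We compute $L_{\mathcal C}(n)$ by trying sequences of increasing length, and then try all graphs and runs within this bound. This takes time exponential in a polynomial of $L_{\mathcal C}(n)$, and Lemma 6 gives the claim. ∎

### 3.2 From graphs to trees

By Theorem 2, the rank-width of $\mathcal C$ is at most some $w$. The function $\rho$ is symmetric and submodular [21]. By the theorem of Geelen, Gerards and Whittle [18, Theorem 2.1], every $G\in\mathcal C$ therefore has a *linked* decomposition $T$ of width at most $w$. Write $r(t)=\rho(V_t)$. In rooted form, linkedness gives the following.

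> If $t$ is a descendant of $s$, and all nodes $t_1$ on the path from $t$ to $s$, including its ends, satisfy $r(t_1)\ge r$, then $\rho(Z)\ge r$ whenever $V_t\subseteq Z\subseteq V_s$.

Let $R_t$ be the row space of the adjacency matrix with rows $V_t$ and columns $V(G)\setminus V_t$. It has dimension $r(t)$. If $s$ is an ancestor of $t$, then deleting columns gives a linear map $\pi_{t,s}:R_t\to R_s$. Its rank is that of the adjacency matrix between $V_t$ and $V(G)\setminus V_s$.

For a non-root node $t$, let $t'$ be its nearest proper ancestor with $r(t')\le r(t)$. If $r(t')=r(t)$, we call $(t,t')$ a *link*. A link is *regular* if $\pi_{t,t'}$ is bijective, and *singular* otherwise. Follow links upwards from $t$ for as long as possible, and let $\sigma(t)$ be the number of singular links met.

**Lemma 9.** The numbers $\sigma(t)$ are bounded by a constant that depends only on $\mathcal C$.

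*Proof.* Links of rank $0$ are regular, so fix a rank $1\le r\le w$. Call a graph with disjoint marked sets $A,B$ *$r$-joined* if $\rho(Z)\ge r$ for every $Z$ that contains $A$ and is disjoint from $B$. The minimal $r$-joined marked graphs from $\mathcal C$ form an antichain. Hence they have at most $c_r$ vertices, for some $c_r$.

Let $t_0,\dots,t_p$ be a chain of links of rank $r$. By linkedness, $G$ is $r$-joined for $A=V_{t_0}$ and $B=V(G)\setminus V_{t_p}$. So some set $W$ of at most $c_r$ vertices induces an $r$-joined marked graph.

Suppose that $V_{t_{i+1}}\setminus V_{t_i}$ is disjoint from $W$. The cut of $G[W]$ given by $W\cap V_{t_i}$ has rank at least $r$. Its matrix is a submatrix of the one between $V_{t_i}$ and $V(G)\setminus V_{t_{i+1}}$. Thus $(t_i,t_{i+1})$ is regular. The sets $V_{t_{i+1}}\setminus V_{t_i}$ are pairwise disjoint, so at most $c_r$ links are singular. ∎

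From the root downwards, choose isomorphisms $\beta_t:R_t\to\mathbb F_2^{r(t)}$ such that $\beta_t=\beta_{t'}\pi_{t,t'}$ for every regular link. For $v\in V_t$, let the *colour* $c_t(v)$ be the image under $\beta_t$ of the row of $v$. Colours do not change along regular links.

If $t$ has children $t_1,t_2$, then adjacency between $u\in V_{t_1}$ and $v\in V_{t_2}$ depends only on $(c_{t_1}(u),c_{t_2}(v))$. The *type* of $t$ records:

- the numbers $r(t)$ and $\sigma(t)$, and whether $t$ is a leaf;
- for a leaf, the colour of its vertex;
- for an inner node, the numbers $r(t_i),\sigma(t_i)$ and the maps $\beta_t\pi_{t_i,t}\beta_{t_i}^{-1}$ for $i=1,2$, and the set of colour pairs of the edges between $V_{t_1}$ and $V_{t_2}$.

By Lemma 9, only a finite number $c$ of types occur over the whole class.

**Lemma 10.** Let $D=n+c$. To each $\mathbb N^n$-graph $x$ from $\mathcal C$ one can assign a tree $\tau(x)$, with priorities at most $3w+4$ and at most $8D\|x\|^2$ nodes, such that a gap embedding of $\tau(x)$ into $\tau(y)$ implies $x\sqsubseteq y$.

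*Proof.* Start with the decomposition of $x$, and give each node $t$ priority $3r(t)+2$. We call these nodes *main nodes*. Subdivide the edges from each inner node to its children $t_1,t_2$ by nodes of priorities $3r(t_1)$ and $3r(t_2)+1$, respectively.

Associate with each main node a vector $u\in\mathbb N^D$. It consists of the unit vector of the type, followed by the vertex label for a leaf and by zeros otherwise. Attach to the node a *comb*. This is a downward path of $D$ nodes of priority $3w+3$, whose $i$-th node carries a downward path of $u_i$ nodes of priority $3w+4$. There are at most $2\|x\|$ main nodes, which gives the size bound.

Let $h$ be a gap embedding. It maps main nodes to main nodes. By the gap condition, it maps the comb of $t$ into the comb of $h(t)$. It maps the $D$ spine nodes onto the $D$ spine nodes in order. Since it preserves least common ancestors, it maps the $i$-th tooth into the $i$-th tooth. So $h$ preserves types and does not decrease vertex labels.

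Let $t$ have children $t_1,t_2$ in the decomposition, and let $s_1,s_2$ be those of $h(t)$. The two subdivision nodes below $t$ have distinct priorities, and the same two priorities occur below $h(t)$. Their images lie in different branches below $h(t)$, and outside its comb. The one of larger priority cannot be mapped into the branch that starts with the smaller priority. Hence $h(t_i)$ is a descendant of $s_i$, possibly $s_i$ itself.

By the gap condition, all main nodes from $h(t_i)$ up to $s_i$ have rank at least $r(t_i)$. Both ends have rank exactly $r(t_i)$, so a chain of links leads from $h(t_i)$ to $s_i$. Equality of types gives
$$\sigma(h(t_i))=\sigma(t_i)=\sigma(s_i).$$
Thus all these links are regular, and $c_{s_i}$ agrees with $c_{h(t_i)}$ on $V_{h(t_i)}$.

We now show, from the leaves upwards, that $h$ embeds the graph induced on $V_t$ into the one induced on $V_{h(t)}$, with $c_{h(t)}(h(v))=c_t(v)$. For a leaf this is equality of types. For an inner node, the induction hypothesis and the previous paragraph show that $h$ embeds $V_{t_i}$ into $V_{s_i}$ and preserves colours. The nodes $t$ and $h(t)$ use the same colour pairs for edges and the same recolouring maps, so the claim holds at $t$. At the root it gives $x\sqsubseteq y$. ∎

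If $\|x_i\|\le ni$, then $\tau(x_i)$ has at most $(2Di)^3$ nodes. Together with Lemma 8, this proves the following.

**Theorem 11.** If $\mathcal C$ is well-structured and has rank-width at most $w$, then $L_{\mathcal C}(n)\le\mathrm{GAP}_{3w+4}(2n+2c)$ for some constant $c$. Consequently, for every well-structured class $\mathcal C$, the problem $\mathrm{Cover}(\mathcal C)$ is decidable within a provably total time bound.

## 4 Coverability problem for substitution classes

We now show that Lemma 8 is optimal for substitution classes. Some hypothesis is needed: on the one-vertex graph coverability is in EXPSPACE [22], while the length function is Ackermannian [15].

### 4.1 Graph programs

It is convenient to program a centralized machine first.

**Definition 12.** A *graph program* has finitely many control states, among them an initial and an accepting one. It also has finitely many colours, some of them initial. It runs on a graph whose vertices are live or dead, and each live vertex has a colour and a vector of counters. Initially all vertices are live, with arbitrary initial colours and zero counters. Each rule leads from one control state to another and has one of two forms.

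- An *ordinary rule* $(a,\delta,a',f_0,f_1)$ chooses a live vertex $u$ of colour $a$. It adds $\delta$ to the counters of $u$, which must stay nonnegative, and recolours $u$ with $a'$. Every other live vertex is recoloured by the partial map $f_1$ if it is adjacent to $u$, and by $f_0$ otherwise. It dies if the map is undefined on its colour.
- A *reset rule* sets a specified counter of a chosen live vertex of a specified colour to zero.

A *perfect run* consists of such steps only. In a *lossy run*, vertices may also die and counters may decrease between steps.

We remove resets by lossy copying, as is done for nested counters in [9].

**Lemma 13.** From a program $\Pi$ one can compute in polynomial time a program $\Pi'$ without resets such that the following hold.

1. If $\Pi$ has an accepting perfect run on $H$, then $\Pi'$ has one on a graph obtained by substituting edgeless graphs for the vertices of $H$.
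2. If $\Pi'$ has an accepting lossy run on some graph, then so has $\Pi$.

*Proof.* Add an initial colour *spare*, which the old ordinary rules leave unchanged. Replace a reset of counter $j$ by these steps.

- Choose the vertex $u$. Every other non-spare vertex records whether it is adjacent to $u$.
- Choose a spare vertex $u'$. Each of the recording vertices dies if its adjacency to $u'$ differs from its record.
- Any number of times, decrement a counter $i\ne j$ of $u$ and then increment counter $i$ of $u'$.
- Kill $u$, give its former colour to $u'$, and erase the records.

For part 1, supply enough spare twins of each vertex and transfer all tokens. For part 2, identify $u'$ with $u$ after each such sequence. Adjacency to all surviving non-spare vertices is unchanged, counter $j$ is zero, and no counter has grown. This gives a lossy run of $\Pi$ on the graph induced by the initially non-spare vertices. ∎

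Let $B_\ell(H)$ consist of $H$ and a path $t_1\cdots t_\ell$, with $t_\ell$ joined to every vertex of $H$.

**Lemma 14.** Fix $\ell\ge2$. From a program without resets one can compute in polynomial time a process and a control state $q$ with the following properties.

1. Receptions do not change counters.
2. If the program has an accepting perfect run on $H$, then $q$ is coverable on $B_\ell(H)$.
3. If $q$ is coverable on a graph with no induced path on $\ell+2$ vertices, then the program has an accepting lossy run on some graph.

*Proof.* There is an initial state for each of the roles $1,\dots,\ell$, and one for *workers*. Every reception not described below leads to a silent sink state, in which the node counts as dead.

Role $1$ broadcasts $\langle1\rangle$. Role $i>1$ receives $\langle i-1\rangle$ and then broadcasts $\langle i\rangle$. After this, role $\ell$ becomes a *controller* and holds the control state of the program. A worker starts by receiving $\langle\ell\rangle$ and choosing an initial colour.

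A rule is executed in one round.

- The controller broadcasts the name of the rule, and the workers remember it.
- A worker of the required colour may broadcast $\mathit{ack}$ while adding $\delta$. The other workers record whether they hear it.
- After receiving one $\mathit{ack}$, the controller broadcasts $\mathit{commit}$ and changes its control state. The workers then recolour themselves as the rule prescribes.

A second $\mathit{ack}$ in a round kills the controller. The state $q$ is that of a controller between rounds in the accepting control state. Parts 1 and 2 are immediate.

For part 3, let $t_\ell$ be a controller that reaches $q$, and let $t_{i-1}$ be the sender of the first message received by $t_i$. The path $t_1\cdots t_\ell$ is induced, because $t_j$ would have died on hearing $\langle i\rangle$ for $i<j-1$. Let $U$ be the set of workers started by the broadcast $\langle\ell\rangle$ of $t_\ell$. They are adjacent to $t_\ell$ and to no other $t_i$.

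A worker outside $U$ that is alive after this broadcast is adjacent to no $t_i$. It is therefore not adjacent to any $v\in U$, since it would extend $t_1\cdots t_\ell v$ to an induced path on $\ell+2$ vertices. Any other controller broadcasts $\langle\ell\rangle$ before its first round, and no worker survives hearing $\langle\ell\rangle$ twice.

So every message that a node of $U\cup\{t_\ell\}$ subsequently receives without dying comes from this set. Each completed round of $t_\ell$ contains exactly one $\mathit{ack}$ from $U$, and the surviving workers execute the rule correctly. This is a lossy run on the graph induced by $U$. ∎

### 4.2 Bad sequences as certified memory

Fix a substitution class $\mathcal C$ and a problem in $\mathbf L_{\mathcal C}$, decided by a Turing machine $M$. Given an input $\mathsf w$, choose $n\ge|\mathsf w|+2$, polynomial in $|\mathsf w|$, such that $M$ uses space $O(L_{\mathcal C}(n))$. We construct a graph program for $\mathsf w$.

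The idea is to build a sequence of vertices $h_0,h_1,\dots$ with increasing amounts of memory. The vertex $h_j$ has enough memory to check that $h_{j+1}$ has lost nothing, provided that it can recognize $h_{j+1}$. It does so by a labelled graph $x_{j+1}$ in the neighbourhood of $h_{j+1}$, having made sure that no later neighbourhood contains $x_{j+1}$. A bad sequence supplies graphs for which this is possible.

**Flags and sweeps.** Colours consist of finitely many flags. Using them, a program can return to a previously chosen vertex, blocking if it has died. It can also mark the neighbours of a vertex and test adjacency between two vertices. A *sweep* over a flagged set visits distinct members one after another, stops at any time, and kills the unvisited members. Thus every survivor of a sweep has been visited.

There are two initial colours, *guard* and *site*.

**Guards.** A guard has a *reserve* counter and a constant number of work counters. A counter program with zero tests can be run on a guard, with its location kept in the control state. An increment moves a token from the reserve to a work counter, and a decrement moves one back. The zero branch of a test resets the tested counter. This is the usual budget construction [25].

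The guard *loses a token* if one of these counters suffers a loss or is reset while positive. Until that happens, the counter program is executed correctly, although it may block for lack of tokens. A nondeterministic computation in space $S$ needs $2^{O(S)}$ tokens [17]. Such a computation may be interleaved with rules that act on other vertices.

**Sites.** A site has counters $z_1,\dots,z_n$, which form its *label*, and auxiliary counters $z,e,e'$. The *region* $R(g)$ of a guard $g$ is the possibly empty labelled graph induced by the live sites adjacent to $g$.

The command $\mathrm{Trim}(v,i,a)$ acts on a site $v$. It resets $z$, moves $a$ tokens from $z_i$ to $z$, resets $z_i$, and moves $a$ tokens back. A guard does the counting. Even if it miscounts, $z_i$ is no larger afterwards than before. If it counts correctly, then $z_i\ge a$ held before and $z_i\le a$ holds afterwards. When $z_i=a$, the command can be executed without changing the label.

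A guard can also keep a number $a\in\{0,\dots,K\}$ at each site of a region, stored as $(e,e')=(a,K-a)$. It initializes these *registers* by a sweep that resets $e,e'$ and adds $K$ to $e'$. To read a register, it guesses $a'$ and removes $a'$ tokens from $e$ and $K-a'$ from $e'$. It then writes a value back. If the guard counts correctly, a completed read has $a'=a$ and empties both counters, whatever losses the site has suffered.

**Two procedures.** Suppose that a guard $h$ stores an $\mathbb N^n$-graph $x$ with vertices $1,\dots,k$. It can run the following procedures on the region of another guard $g$. Both begin by initializing registers with $K=3^k-1$.

*Find* chooses, for $i=1,\dots,k$, a site $v_i$ with register $0$ and writes $i$ there. It checks that the adjacencies between the $v_i$ are those of $x$. It then trims each coordinate of each $v_i$ to the corresponding value in $x$.

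*Exclude* treats each register as $k$ statuses, each *open*, *current* or *closed*. It calls $\mathrm{Search}(1)$, where $\mathrm{Search}(j)$ is as follows.

1. Sweep the region, setting status $j$ to open.
2. Repeat the following any number of times. Choose a site whose status $j$ is open and make it current. Call $\mathrm{Search}(j+1)$ if $j<k$, and Test otherwise. Then choose a site whose status $j$ is current and make it closed.
3. Sweep the region, checking that status $j$ is closed at every visited site.

When Test is called, at most one live site $v_j$ has status $j$ current, for each $j$. Test guesses one of the following actions and carries it out.

- Check that $v_i=v_j$ for some $i\ne j$.
- Check that two distinct sites $v_i,v_j$ have a different adjacency from $i,j$ in $x$.
- Trim a coordinate of some $v_j$ to a value smaller than that coordinate of vertex $j$ in $x$.

A failed check blocks the run.

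**Lemma 15.** Neither procedure increases a label. Moreover, the following hold.

1. Suppose that a call is completed in a lossy run, and that $h$ has lost no token up to its end. For Find, $x\sqsubseteq R(g)$ held at the start. For Exclude, $x\not\sqsubseteq R(g)$ holds at the end.
2. Suppose that $h$ has $2^{\mathrm{poly}(n+\|x\|)}$ tokens available. If $x\sqsubseteq R(g)$, then Find has a perfect run. If $x\not\sqsubseteq R(g)$, then Exclude has a perfect run that leaves $R(g)$ unchanged.

*Proof.* Labels are changed only by Trim and by losses. The claims about Find follow from the properties of registers and of Trim.

For Exclude, let $v_1,\dots,v_k$ be sites of the region that are alive at the end. The site $v_1$ survived both sweeps of $\mathrm{Search}(1)$, so its first status went from open to closed. It was therefore current throughout a completed call of $\mathrm{Search}(2)$, or of Test if $k=1$. Apply the same argument to $v_2$ within that call, and continue. We find a completed Test during which $v_1,\dots,v_k$ were the current sites. After that Test the map $i\mapsto v_i$ is not an embedding of $x$. It cannot become one later, since labels do not increase.

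Conversely, suppose that $x\not\sqsubseteq R(g)$. Visit every site in every loop. Each tuple fails to be an embedding for one of the three reasons. In the third case, trim the deficient coordinate to its actual value. Besides $x$, the guard needs only the recursion depth and polynomial working space. ∎

The program is Algorithm 1. The indices serve only for exposition, since flags identify the first, the newest and the previous guard.

> **Algorithm 1.** The graph program for $\mathsf w$.
>
> 1. Activate a guard $h_0$ and add $2^s$ tokens to its reserve.
> 2. For $j=1,\dots,m$, where $m\ge1$ is nondeterministic:
>    - (a) $h_{j-1}$ guesses and stores an $\mathbb N^n$-graph $x_j$ and a number $b_j$.
>    - (b) Activate a new guard $h_j$. Kill the used sites adjacent to it. Add arbitrary amounts to the labels of its remaining adjacent sites, and mark them as used.
>    - (c) $h_{j-1}$ increments the reserve of $h_j$ exactly $b_j^3$ times.
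>    - (d) Sweep over $h_0,\dots,h_{j-2}$. Each visited guard runs Exclude on $R(h_j)$ with its stored graph.
> 3. $h_m$ simulates $M$ on $\mathsf w$ and blocks unless $M$ accepts. It becomes the *candidate*.
> 4. While the candidate $g$ is not $h_0$:
>    - (a) Choose a live activated guard $h\ne g$, with stored data $(x,b)$. It runs Find on $R(g)$.
>    - (b) Move any number of tokens from the work counters of $g$ to its reserve. Then $h$ decrements this reserve exactly $b^3$ times.
>    - (c) Kill $g$ and make $h$ the candidate.
> 5. Move any number of tokens from the work counters of $h_0$ to its reserve. Remove $2^s$ tokens from the reserve and accept.

The tokens in step 2(c) are newly created. The guard $h_{j-1}$ keeps $b_j$ in a work counter and counts to $b_j^3$ by three nested loops, which use $O(b_j)$ of its own tokens.

The number $s$ is polynomial in $n$ and is chosen in Lemma 17. Steps 1 and 5 count to $2^s$ in binary. Each bit is stored as $(1,0)$ or $(0,1)$ in two additional counters of $h_0$ and is read by decrementing. A loss there can only block the run. The whole program is computable in polynomial time.

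**Lemma 16.** If Algorithm 1 has an accepting lossy run on any graph, then $M$ accepts $\mathsf w$.

*Proof.* List the candidates in reverse chronological order as $g_0=h_0,g_1,\dots,g_t=h_m$. They are distinct. Call a candidate *intact* if it loses no token between its activation and the end of the withdrawal from its reserve in step 4(b) or 5. All computations of an intact guard are correct.

We prove by induction on $j\le m$ that $j\le t$, that $g_j=h_j$, and that $h_j$ is intact. The guard $h_0$ receives $2^s$ tokens and returns $2^s$ tokens, so it is intact.

Suppose that the claim holds up to some $j<m$. Since $g_j\ne h_m$, we have $j<t$. By distinctness, $g_{j+1}=h_i$ for some $i>j$. The intact guard $h_j$ completed Find on this guard, so $x_{j+1}\sqsubseteq R(h_i)$ at the start of that call.

Suppose that $i\ge j+2$. The guard $h_j$ survived step 2(d) of round $i$, so it completed Exclude on $R(h_i)$. At that moment $x_{j+1}\not\sqsubseteq R(h_i)$. All sites of this region were by then marked as used, so their labels never increased afterwards. This contradicts the success of Find.

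Hence $i=j+1$. Since $h_j$ is intact, it gave exactly $b_{j+1}^3$ tokens to $h_{j+1}$ and later withdrew exactly as many. No other step adds to the total of $h_{j+1}$. Thus $h_{j+1}$ is intact.

In particular $h_m$ is intact, and its simulation of $M$ is correct. ∎

**Lemma 17.** For a suitable $s$ polynomial in $n$, if $M$ accepts $\mathsf w$, then Algorithm 1 has an accepting perfect run on a graph of $\mathcal C$.

*Proof.* Let $x_1,\dots,x_m$ be a bad sequence as in Definition 5, with $m=L_{\mathcal C}(n)$. Add to the underlying graph of each $x_j$ a vertex $h_j$ adjacent to all its vertices. Take the disjoint union of these graphs and an isolated vertex $h_0$. The result belongs to $\mathcal C$, since unions and joins are substitutions into two-vertex graphs.

Let $\beta$ be a power of two, to be chosen below. Put $b_j=\beta^{2^j}$ for $j\ge0$, and $2^s=b_0^3$. In round $j$, guess $x_j$ and $b_j$, and label $R(h_j)$ as $x_j$. Since the sequence is bad, every call of Exclude can succeed without changing the region. In step 4, choose $h_{m-1},\dots,h_0$ in turn.

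It remains to check that the $b_j^3$ tokens of $h_j$ suffice. There is a constant $\kappa\ge1$ such that $h_m$ needs at most $2^{\kappa(m+n)}$ tokens, and $h_j$ for $j<m$ needs at most
$$\kappa\bigl(b_{j+1}+2^{(n(j+1))^\kappa}\bigr).$$
Take $\beta=2^{\kappa'n^\kappa}$ for a sufficiently large constant $\kappa'$. Then, for all $j\ge0$,
$$b_j\ge\max\bigl(2\kappa,\ 2^{(n(j+1))^\kappa},\ 2^{\kappa(j+n)}\bigr).$$
Every requirement is therefore at most $\kappa(b_j^2+b_j)\le b_j^3$. ∎

### 4.3 Finite-state processes

For a substitution class $\mathcal C$, let $\mathcal C^\bullet$ consist of the graphs obtained from a graph of $\mathcal C$, the *core*, by attaching any number of pendant vertices to its vertices. This class is hereditary, because isolated vertices can be added to the core. It is well-structured, because the labels of the pendant vertices can be stored as finite multisets in the core, and Higman's lemma applies.

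**Lemma 18.** Coverability of a control state over $\mathcal C$, for processes whose receptions do not change counters, reduces to $\mathrm{Cover}_{\rm fin}(\mathcal C^\bullet)$. Moreover, $\mathrm{Cover}_{\rm fin}(\mathcal C^\bullet)\in\mathbf L_{\mathcal C}$.

*Proof.* A node starts as a *token* or as an *owner*. Tokens ignore all messages. A token either broadcasts $\mathit{hello}$ once, or broadcasts $\mathit{inc}_j$ once and may later broadcast $\mathit{dec}_j$ once. These messages are new.

An owner first receives $\mathit{hello}$ twice, and then enters an initial control state of the given process. It performs the receptions of that process unchanged. To perform $(p,!!a,\delta,q)$, it first receives a fixed word consisting of $\delta_j$ letters $\mathit{inc}_j$ for each positive entry and $-\delta_j$ letters $\mathit{dec}_j$ for each negative entry. It then broadcasts $a$. Any other reception sends it to a silent sink.

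A run of the given process is simulated by attaching enough tokens to every vertex.

Conversely, consider a run on a graph of $\mathcal C^\bullet$. The owners that pass the initial phase have degree at least two. They therefore lie in the core and induce a graph of $\mathcal C$. None of them hears an original message before passing that phase. Their broadcasts of original messages form a run of the given process, in which an owner that has entered the sink takes arbitrary enabled receptions. The counters stay nonnegative, because an owner that hears $\mathit{dec}_j$ from a token has earlier heard $\mathit{inc}_j$ from it.

For the upper bound, follow the proof of Lemma 8. Replace each term of the bad sequence by a core. Label each vertex of the core with its own state and with its number of pendant vertices in each state. An embedding between these labelled cores extends to the original graphs, so the new sequence is bad. Its length is at most $L_{\mathcal C}(2n)$. ∎

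**Theorem 19.** For every substitution class $\mathcal C$, both $\mathrm{Cover}(\mathcal C)$ and $\mathrm{Cover}_{\rm fin}(\mathcal C^\bullet)$ are $\mathbf L_{\mathcal C}$-complete.

*Proof.* Membership is given by Lemmas 8 and 18. Let the longest path that belongs to $\mathcal C$ have $\ell+1$ vertices, so that $\ell\ge2$. No graph of $\mathcal C$ has an induced path on $\ell+2$ vertices. Substituting $H$ for an end of the longest path shows that $B_\ell(H)\in\mathcal C$ whenever $H\in\mathcal C$.

Apply Lemmas 13 and 14 to Algorithm 1. By Lemmas 16 and 17, the resulting control state is coverable over $\mathcal C$ exactly when $M$ accepts $\mathsf w$. Lemma 18 transfers this reduction to finite-state processes. ∎

## 5 Coverability problem for topologies that encode trees

By Theorem 19, a lower bound now requires only a long bad sequence. We first give a simple example, and then a family of classes that reaches the ceiling of Theorem 11.

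### 5.1 Spider topologies

Friedman's $\mathrm{TREE}(n)$ is the greatest length of a bad sequence of rooted trees with $n$ labels whose $i$-th term has at most $i$ nodes. Here embeddings are injections that preserve labels and least common ancestors.

A *spider* is a clique with one pendant vertex attached to each of its vertices. A labelled spider is determined by a multiset of pairs of labels, so the hereditary closure of the spiders is well-structured. Its closure under substitution is a substitution class $\mathcal S$.

**Theorem 20.** $\mathrm{TREE}(n)\le L_{\mathcal S}(n+2)$. Hence every problem decidable in time $\mathrm{TREE}(p(n))$, for a polynomial $p$, reduces to the decidable problems $\mathrm{Cover}(\mathcal S)$ and $\mathrm{Cover}_{\rm fin}(\mathcal S^\bullet)$.

*Proof.* Encode a tree with root $u$ recursively. Take a spider whose clique consists of a vertex $a_u$ and a vertex $j_v$ for each child $v$ of $u$. Call the pendant vertex at $a_u$ by the name $b_u$. For the pendant vertex at $j_v$, substitute the encoding of the subtree at $v$. Give $a_u$ the label of $u$, and use two more labels for the $b$- and $j$-vertices.

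The encoding has at most three vertices per node. It satisfies the following.

- $a_u$ and $b_v$ are adjacent exactly when $u=v$.
- $j_v$ and $b_u$ are adjacent exactly when $u$ lies in the subtree at $v$.
- $j_v$ is adjacent to $a_u$ but not to $b_u$ exactly when $v$ is a child of $u$.

An embedding of encodings therefore sends $(a_u,b_u)$ to $(a_{f(u)},b_{f(u)})$, for a label-preserving injection $f$. If $v$ is a child of $u$, it sends $j_v$ to some $j_{v^*}$, where $v^*$ is a child of $f(u)$ whose subtree contains $f(v)$. Distinct children $v$ give distinct $v^*$. So $f$ preserves least common ancestors, and the encoding takes bad sequences to bad sequences. ∎

### 5.2 Hydra topologies

We use Buchholz's hydras with finite labels [6]. A *hydra* is a finite ordered rooted tree whose non-root nodes have priorities in $\mathbb N$, the children of the root having priority $0$. Let $t$ be a hydra with more than one node, let $z$ be its rightmost leaf, and let $m\ge1$. The hydra $t[m]$ is defined as follows.

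- If $z$ has priority $0$, delete it. If its parent is not the root, then replace the remaining subtree at the parent by $m+1$ consecutive copies.
- If $z$ has priority $a+1$, let $e$ be its nearest ancestor of priority at most $a$. Replace $z$ by a copy of the subtree at $e$, in which the copy of $e$ gets priority $a$ and the copy of $z$ gets priority $0$.

Let $\mathrm{len}(t,m)$ be the number of steps in the *battle* $t,\ t[m],\ t[m][m+1],\dots$ until only the root remains. Let $A_{k,n}$ be the path consisting of the root, a node of priority $0$, and $n$ nodes of priority $k$.

**Theorem 21** (Buchholz). Every battle is finite. For every provably total function $f$ there is a $k$ such that $f(n)\le\mathrm{len}(A_{k,n},1)$ for all sufficiently large $n$.

The bound is proved in [6, §4] for the provably total functions of the theory $\mathsf{ID}_k$. It is stated there in terms of the Hardy value $H_{D_0D_k^n0}(1)=\mathrm{len}(A_{k,n},1)+1$. The form above follows because every $\Pi^0_2$ theorem of $\Pi^1_1\text{-}\mathsf{CA}_0$ is a theorem of some $\mathsf{ID}_k$ with $k$ finite [7].

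For hydras $s,t$, write $s\preceq t$ if there is an injection $h$ with the following properties. It maps root to root, preserves and reflects the ancestor relation, and preserves the preorder (depth-first, left to right). In addition, let $v$ be a non-root node with parent $u$. Unless $v$ is a leaf of priority $0$, the node $h(v)$ has the priority of $v$, and all nodes strictly between $h(u)$ and $h(v)$ have at least that priority.

**Lemma 22.** Every battle is a bad sequence for $\preceq$.

*Proof.* Let $h$ witness $s\preceq t$, where $s$ has more than one node, and let $1\le m\le m'$. We claim that
$$s\preceq t[m']\qquad\text{or}\qquad s[m]\preceq t[m'].$$
Let $z$ be the rightmost leaf of $t$. The hydra $t[m']$ contains an ancestor-closed copy of $t-z$. So the first alternative holds if $z$ is outside the image of $h$. Otherwise $z=h(y)$, where $y$ is the rightmost leaf of $s$. There are three cases.

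*The priority of $y$ is $0$ and that of $z$ is positive.* Map $y$ to the root of the tree that replaces $z$. This gives $s\preceq t[m']$.

*Both priorities are $0$.* Let $p$ be the parent of $z$. If $p$ is in the image of $h$, then it is the image of the parent of $y$. Delete $y$ and $z$ and, unless $p$ is the root, map the $i$-th copy in $s[m]$ to the $i$-th copy in $t[m']$. This gives $s[m]\preceq t[m']$.

If $p$ is outside the image, then it is not the root, and $t[m']$ has at least two copies of its remaining subtree. Keep $h$ on $s-y$, using the first copy, and map $y$ to the root of the last copy. This gives $s\preceq t[m']$.

*Both priorities are $a+1$.* Let $e$ be the nearest ancestor of $y$ of priority at most $a$. The node $h(e)$ has the same priority as $e$. All nodes strictly below it on the path to $z$ have priority at least $a+1$. So the step in $t$ copies the subtree at $h(e)$. Mapping the new copy in $s[m]$ to the new copy in $t[m']$ according to $h$ gives $s[m]\preceq t[m']$.

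This proves the claim. By induction on $\mathrm{len}(t,m')$, it follows that $s\preceq t$ and $m\le m'$ imply $\mathrm{len}(s,m)\le\mathrm{len}(t,m')$. Along a battle the parameter increases, while the remaining length strictly decreases. So no term is below a later one. ∎

**Lemma 23.** For every $k$ there are a substitution class $\mathcal H_k$ and a constant $\kappa$ such that $\mathrm{len}(A_{k,n},1)\le L_{\mathcal H_k}(\kappa(n+2))$ for all $n$.

*Proof.* On a hydra $t$ with priorities at most $k$, consider $k+3$ binary relations: equality, the preorder, and relations $E_0,\dots,E_k$. Here $E_a(u,v)$ means that $u$ is a proper ancestor of $v$, and that all nodes on the path from $u$ to $v$, except possibly $u$, have priority at least $a$.

The bipartite graph $G(t)$ has, for every node $v$, a vertex $v^\circ$ and a vertex $v^R$ for each of these relations $R$. Its edges are the pairs $u^Rv^\circ$ with $R(u,v)$.

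Give the roots priority $0$. A gap embedding that respects the left-to-right order preserves and reflects all these relations. For the $E_a$, this is because it preserves the least priority on each downward path with its first node omitted. Given a labelling of $G(t)$ in a wqo, label each node of $t$ with the tuple of labels of its $k+4$ vertices. Theorem 7(2) then shows that the graphs $G(t)$ are labelled well-quasi-ordered. Let $\mathcal H_k$ be the substitution closure of their hereditary closure. It is a substitution class by Theorem 2.

Now label each vertex of $G(t)$ with its superscript and the priority of its node, using a special symbol for the root. This takes $\kappa=(k+4)(k+2)$ incomparable labels. The edges for equality and for the preorder need a little care, because we want an embedding to move all vertices of one node together. We therefore check directly what an embedding of $G(s)$ into $G(t)$ gives, after enlarging the encoding as follows: for each node $v$, join $v^{=}$ also to all the other vertices $v^R$. These edges stay within single nodes, so the well-quasi-ordering argument above is unaffected, and we define $\mathcal H_k$ from the enlarged graphs.

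In the enlarged graph, the neighbours of $v^{=}$ are exactly the other vertices of the node $v$. A label-preserving embedding is therefore induced by an injection of nodes. This injection preserves the root and the priorities, and preserves and reflects every relation $R$. The relation $E_0$ is the proper ancestor relation. Preservation of $E_a$ between a node of priority $a$ and its parent is the gap condition. Hence $G(s)\sqsubseteq G(t)$ implies $s\preceq t$.

Let $t_1=A_{k,n}$ and $t_{i+1}=t_i[i]$. By Lemma 22, the labelled graphs $G(t_i)$ form a bad sequence. We have $|t_{i+1}|\le(i+1)|t_i|$. With $c=(k+4)(n+2)$, this gives $\|G(t_i)\|\le c\cdot i!\le c^{2^{i-1}}$. Lemma 6 completes the proof. ∎

We can now put the two halves together.

**Theorem 24.** The following are equivalent for a decision problem $A$.

1. $A$ reduces to $\mathrm{Cover}_{\rm fin}(\mathcal C)$ for some well-structured class $\mathcal C$.
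2. $A$ reduces to $\mathrm{Cover}(\mathcal C)$ for some well-structured class $\mathcal C$.
3. $A$ is decidable within a time bound that is provably total in $\Pi^1_1\text{-}\mathsf{CA}_0$.

*Proof.* Statement 1 trivially implies statement 2. Statement 2 implies statement 3 by Theorem 11. If statement 3 holds, then $A\in\mathbf L_{\mathcal H_k}$ for some $k$, by Theorem 21 and Lemma 23. By Theorem 19, $A$ reduces to $\mathrm{Cover}_{\rm fin}(\mathcal H_k^\bullet)$. ∎

For a fixed well-structured class $\mathcal C$, all problems that reduce to $\mathrm{Cover}(\mathcal C)$ share one provably total time bound, of the form $\mathrm{GAP}_k(2^n)$. By the time hierarchy theorem and Theorem 24, coverability over some other well-structured class does not reduce to $\mathrm{Cover}(\mathcal C)$. So no class is hardest. The same argument with the bound $F_{\varepsilon_0}\circ F_{\varepsilon_0}$ gives a fixed class on which finite-state coverability is decidable but lies outside $\mathbf F_{\varepsilon_0}$.

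## 6 Conclusion

We have determined the computational power of coverability on hereditary labelled well-quasi-ordered topologies, for finite-state and VASS processes with non-blocking receptions. Taken together, these problems capture exactly the time bounds provably total in $\Pi^1_1\text{-}\mathsf{CA}_0$. For VASS processes on a substitution class, and for finite-state processes on its pendant extension, the length function of the class gives the exact complexity. We have not determined the exact complexity of every other individual class, and the upper bound is not claimed for arbitrary well-structured processes.
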